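\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\vA}{{\boldsymbol A}}
\newcommand{\vG}{{\boldsymbol G}}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\ve}{{\boldsymbol e}}
\newcommand{\vg}{{\boldsymbol g}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vz}{{\boldsymbol z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
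\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Certifying the Condition Number of a Gaussian ReLU Layer]
{Sharp Low-Degree Thresholds for Certifying the Condition Number of a Gaussian ReLU Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every ReLU layer from $\R^n$ to $\R^m$ has condition number at least $\sqrt2$, and a bias-free Gaussian layer approaches this value as $m/n\to\infty$. We determine how much of this stability can be certified by low-degree polynomials in the weights when $m=n^{\gamma+o(1)}$. For $\gamma<2$, such polynomials cannot even certify injectivity. For $2<\gamma<3$, the best bound they give on the condition number is $n^{(3-\gamma)/4+o(1)}$. For $\gamma>3$ with $2\gamma$ not an integer, the best bound is a constant determined by a moment problem in the plane. This constant always exceeds $\sqrt2$, and it equals $\sqrt2+\sqrt{\pi/(4\gamma)}+O(1/\gamma)$. For the upper Lipschitz constant, the trivial spectral bound is asymptotically the best certifiable one when $1<\gamma<3$. Our certificates are computable in polynomial time. The matching lower bounds are unconditional for polynomial certificates of degree up to a small power of $n$; they are not statements about all polynomial-time algorithms.
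\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}\label{sec:setup}
Let $\sigma(t):=\max(0,t)$ act on vectors entrywise. For a weight matrix $\vA\in\R^{m\times n}$, the optimal Lipschitz constants of the layer $\vx\mapsto\sigma(\vA\vx)$ are
\[
\cU_\vA:=\sup_{\vx\ne\vy}\frac{\|\sigma(\vA\vx)-\sigma(\vA\vy)\|_2}{\sqrt m\,\|\vx-\vy\|_2},\qquad
\cL_\vA:=\inf_{\vx\ne\vy}\frac{\|\sigma(\vA\vx)-\sigma(\vA\vy)\|_2}{\sqrt m\,\|\vx-\vy\|_2}.
\]
The condition number is $\beta_\vA:=\cU_\vA/\cL_\vA$, with $\beta_\vA:=\infty$ if $\cL_\vA=0$. Xia and Zhou \cite{XZ} proved that $\beta_\vA\ge\sqrt2$ for every $\vA$. They also showed that a standard Gaussian matrix $\vG\in\R^{m\times n}$ satisfies
\begin{equation}\label{eq:truth}
\cU_\vG\to1/\sqrt2,\qquad \cL_\vG\to1/2,\qquad \beta_\vG\to\sqrt2
\end{equation}
in probability as $m/n\to\infty$.

A guarantee of robustness or of stable inversion concerns one given matrix, and \eqref{eq:truth} offers no way to check that a given matrix is typical. The easy bound $\cU_\vA\le\|\vA\|/\sqrt m$ loses a factor $\sqrt2$ for a wide Gaussian layer, and $\cL_\vA$ is an infimum over exponentially many activation patterns. We would like a test that never endorses a false bound and that most Gaussian matrices pass. This leads to two questions.
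\begin{enumerate}
\item[(i)] At a given width, what is the smallest bound on $\beta_\vG$ that can be certified efficiently? Can it approach $\sqrt2$?
\item[(ii)] How wide must the layer be before one can certify that it is injective, or improve on the spectral bound for $\cU_\vG$?
\end{enumerate}

We answer them for tests given by polynomials, in a form of the low-degree refutation model of \cite{KVWX}. Throughout the paper $n\to\infty$, and $m=m(n)$ satisfies
\begin{equation}\label{eq:gamma}
m\ge n,\qquad \log m/\log n\to\gamma\in[1,\infty).
\end{equation}

\begin{defi}\label{def:cert}
Let $\cP=\cP_n$ be a property of $m\times n$ matrices. A sequence of real polynomials $f=f_n$ in the matrix entries is \emph{sound} for $\cP$ if, for large $n$, we have $f(\vA)\ge1$ for \emph{every} matrix $\vA$ that fails $\cP$.
\begin{enumerate}
\item[(a)] $\cP$ is \emph{certifiable} if some sound sequence has degree $O(\log n)$, can be evaluated with $n^{O(1)}$ arithmetic operations, and satisfies $\E f(\vG)^2\to0$.
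\item[(b)] $\cP$ is \emph{low-degree hard} if there is $c>0$ such that every sound sequence of degree at most $n^c$ satisfies $\liminf\E f(\vG)^2\ge1$.
\end{enumerate}
\end{defi}

In case (a), the inequality $f(\vA)<1$ proves that $\vA$ has $\cP$, and $\vG$ satisfies it with probability tending to one. In case (b), no sound polynomial of degree $n^c$ does asymptotically better than the constant $1$. Tests that bound the spectral norm of a matrix with polynomial entries enter this model through traces of powers, as in Lemma \ref{lem:graph} below.

\subsection{Related Works}
Injectivity of ReLU layers was characterized in \cite{PKLDH}, and Freeman and Haider \cite{FH} determined $\cL_\vA$ up to a factor $2$ in terms of the active submatrices of $\vA$. A Gaussian layer is injective with high probability once $m/n$ exceeds a constant. The value $6.698$ was predicted in \cite{MBBDN}, and Xie \cite{Xie} proved that a sharp threshold exists and lies below $7$. These results do not provide an efficient test.

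In the worst case, deciding injectivity of a layer is coNP-complete \cite{FGS}, and computing the Lipschitz constant of a two-layer network is NP-hard \cite{VS}. Convex relaxations such as \cite{FRHMP} are therefore used to bound Lipschitz constants. Worst-case hardness does not say what is possible for random weights. For linear maps on sparse vectors, the corresponding question is the average-case certification of the restricted isometry property, which was studied by the low-degree method in \cite{DKWB}.

Our proofs use several known techniques. Hiding a law that matches Gaussian moments in a random direction, and obtaining such a law from Gauss--Hermite quadrature, is due to Diakonikolas, Kane and Stewart \cite{DKS}; see \cite{MW} for low-degree computations of this type. Certifying a sample through its moments is the basis of \cite{KSS,GKK}, and the Cauchy--Schwarz step for odd moments appears in \cite{GM}. Lemma \ref{lem:graph} is a version of the graph matrix bounds of \cite{AMP}, proved as in \cite{BLNV}. The work closest to Lemma \ref{lem:tail} is that of Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}, who use Schatten norms to certify bounds on $\sum_{i\in S}\va_i\va_i^T$ for all small sets $S$ of rows. We apply their idea to the third Hermite tensor.

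\subsection{Our Contributions}
Theorems \ref{thm:beta}--\ref{thm:values} locate the boundary between certifiable and low-degree hard bounds. For $2\gamma\notin\mathbb Z$, they give the following thresholds.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
m=n^{\gamma+o(1)}&\text{threshold for }\cU_\vA&\text{threshold for }\beta_\vA\\ \hline
1<\gamma<2&1&\infty\\
2<\gamma<3&1&n^{(3-\gamma)/4+o(1)}\\
3<\gamma<4&\sqrt{5/6}&\text{a constant in }[\sqrt5,2\sqrt5]\\
\gamma\text{ large}&\frac1{\sqrt2}+\sqrt{\frac{\pi}{16\gamma}}+O(\frac1\gamma)&\sqrt2+\sqrt{\frac{\pi}{4\gamma}}+O(\frac1\gamma)
\end{array}
\]
In every row the true values are those of \eqref{eq:truth}.

For Question (i), low-degree polynomials can certify a bounded condition number only from width about $n^3$, and they stay away from $\sqrt2$ at every polynomial width. For Question (ii), the critical widths in this model are $n^2$ for injectivity and $n^3$ for improving the spectral bound.

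Two ingredients produce these values. The first is an analysis of the extremal ReLU layers among planar laws with prescribed Gaussian moments. Five moments impose no nontrivial bound on the Lipschitz constants, whereas six moments do. The second is a certificate for the \emph{tails} of the fourth moment at widths between $n^2$ and $n^3$, where the sixth empirical moment is not uniformly bounded over directions. This certificate gives the exponent $(3-\gamma)/4$.

\subsection{Notations and Definitions}
For matrices, $\|\cdot\|$ is the operator norm. For matrices and tensors, $\|\cdot\|_F$ is the Euclidean norm of the entries. We write $s\lessapprox t$ if $s\le(\log n)^Ct$ for all large $n$, where $C$ does not depend on $n$ or on the matrix and vectors under consideration.

Let $\nu$ be a law on $\R^r$ with finite second moments, and let $\va\sim\nu$. We denote by $\cU(\nu)^2$ and $\cL(\nu)^2$ the supremum and the infimum over $\vx\ne\vy$ of
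\[
R_\nu(\vx,\vy):=\frac{\E\big(\sigma(\ip\va\vx)-\sigma(\ip\va\vy)\big)^2}{\|\vx-\vy\|_2^2}.
\]
The empirical law of the rows $\va_1,\dots,\va_m$ of $\vA$ gives back $\cU_\vA$ and $\cL_\vA$, and $\hE$ denotes expectation under that law. We abbreviate $X=\ip\va\vx$, $Z=\ip\va\vz$ and $W=\ip\va\vw$.

\begin{defi}
For $k\ge2$, let $\cM_k$ be the set of laws on $\R^2$ whose moments of total degree at most $k$ exist and agree with those of $\mathcal N(0,I_2)$. Set
\[
\cU_k:=\sup_{\nu\in\cM_k}\cU(\nu),\qquad \cL_k:=\inf_{\nu\in\cM_k}\cL(\nu),\qquad \beta_k:=\cU_k/\cL_k .
\]
\end{defi}

The monic Hermite polynomials are $h_j(t):=\E(t+\mathrm ig)^j$ with $g\sim\mathcal N(0,1)$. The Hermite tensors are $H_j(\va):=\E_\vg(\va+\mathrm i\vg)^{\otimes j}$ with $\vg$ a standard Gaussian vector. Thus $\ip{H_j(\va)}{\vx^{\otimes j}}=h_j(\ip\va\vx)$ for unit $\vx$. The Wick product ${:}\,p\,{:}$ of a monomial $p$ is obtained by replacing each maximal power $t^j$ of a variable by $h_j(t)$. The entries of $H_j(\va)$ are the Wick products of the entries of $\va^{\otimes j}$.

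\subsection{Organization}
Section \ref{sec:main} states the main results. Section \ref{sec:bilip} derives the two threshold theorems from a positive result, Theorem \ref{thm:easy}, and a negative result, Theorem \ref{thm:hard}. Section \ref{sec:values} treats the moment problem. Theorems \ref{thm:easy} and \ref{thm:hard} are proved in Sections \ref{sec:easy} and \ref{sec:hard}.

\section{Main Results}\label{sec:main}

Our first theorem describes the three regimes for the condition number.

\begin{theorem}\label{thm:beta}
Assume \eqref{eq:gamma}, let $k=\lfloor2\gamma\rfloor$, and fix $\delta>0$.
\begin{enumerate}
\item[(a)] If $\gamma<2$, then injectivity of $\vx\mapsto\sigma(\vA\vx)$ is low-degree hard. Hence so is $\beta_\vA<\infty$.
\item[(b)] If $2<\gamma<3$, then $\beta_\vA\le(n^3/m)^{1/4}(\log n)^C$ is certifiable for some constant $C$, and hence so is injectivity. The bound $\beta_\vA\le(n^3/m)^{1/4}n^{-\delta}$ is low-degree hard.
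\item[(c)] If $\gamma\ge3$, then $\beta_\vA\le\beta_k-\delta$ is low-degree hard. If moreover $2\gamma\notin\mathbb Z$, then $\beta_\vA\le\beta_k+\delta$ is certifiable.
\end{enumerate}
\end{theorem}

For the upper Lipschitz constant, the moment problem gives the answer in all three regimes.

\begin{theorem}\label{thm:U}
Assume \eqref{eq:gamma}, let $k=\lfloor2\gamma\rfloor$, and fix $\delta>0$. Then $\cU_\vA\le\cU_k-\delta$ is low-degree hard. If $2\gamma\notin\mathbb Z$, then $\cU_\vA\le\cU_k+\delta$ is certifiable.
\end{theorem}

Both theorems are proved in Section \ref{sec:bilip}. To evaluate their constants, put
\[
\lambda_N:=\frac{2\cdot4\cdots(N-1)}{3\cdot5\cdots N}\qquad\text{for odd }N\ge3 .
\]

\begin{theorem}\label{thm:values}
The constants $\cU_k$, $\cL_k$ and $\beta_k$ have the following properties.
\begin{enumerate}
\item[(a)] For $2\le k\le5$, we have $\cU_k=1$ and $\cL_k=0$.
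\item[(b)] For odd $N\ge3$ and $k\in\{2N,2N+1\}$,
\[
\cU_k^2=\frac{1+\lambda_N}2,\qquad
\max\Big\{\frac{1-\lambda_N}8,\frac{1-6\lambda_N^2}4\Big\}\le\cL_k^2\le\min\Big\{\frac{1-\lambda_N}2,\frac14\Big\}.
\]
\item[(c)] For every $k\ge6$, we have $\sqrt2<\beta_k\le2\sqrt5$. As $k\to\infty$,
\[
\cU_k=\frac1{\sqrt2}+\sqrt{\frac\pi{8k}}+O\Big(\frac1k\Big),\qquad
\beta_k=\sqrt2+\sqrt{\frac\pi{2k}}+O\Big(\frac1k\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:values}.
\end{proof}

\begin{remark}
A bias vector can only increase the upper Lipschitz constant and decrease the lower one \cite[proof of Theorem 2.1]{XZ}. The hardness statements for $\cU_\vA$ and $\beta_\vA$ therefore remain true with any deterministic bias.
\end{remark}

\begin{remark}
The obstruction is tied to independent rows. For all real $s,t$,
\[
\tfrac12(s-t)^2\le(\sigma(s)-\sigma(t))^2+(\sigma(-s)-\sigma(-t))^2\le(s-t)^2 .
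\]
Suppose that $\vA$ consists of the rows of a matrix $B$ together with their negatives, as in \cite{PKLDH}. Then $\beta_\vA$ is at most $\sqrt2$ times the ordinary condition number of $B$. For Gaussian $B$, one singular value decomposition thus proves $\beta_\vA\le\sqrt2+o(1)$ as soon as $m/n\to\infty$.
\end{remark}

\section{Certifiable Bi-Lipschitz Constants and Proofs of Theorems \ref{thm:beta} and \ref{thm:U}}\label{sec:bilip}

We treat the two Lipschitz constants jointly. The positive result is as follows.

\begin{theorem}\label{thm:easy}
Assume \eqref{eq:gamma}.
\begin{enumerate}
\item[(a)] Let $k\ge2$ be an integer with $\gamma>k/2$, and let $\delta>0$. The property ``$\cU_\vA\le\cU_k+\delta$ and $\cL_\vA\ge\cL_k-\delta$'' is certifiable.
\item[(b)] Let $2<\gamma<3$. For some $C$, the property ``$\cU_\vA\le2$ and $\cL_\vA\ge(m/n^3)^{1/4}(\log n)^{-C}$'' is certifiable.
\end{enumerate}
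\end{theorem}
\begin{proof}
See Section \ref{sec:easy}.
\end{proof}

To bound a ratio from below, we need both constants to be bad for the same matrix. The negative result is therefore stated for disjunctions.

\begin{theorem}\label{thm:hard}
Assume \eqref{eq:gamma} and fix $\delta>0$. The following properties are low-degree hard:
\begin{enumerate}
\item[(a)] ``$\cU_\vA\le\cU_k-\delta$ or $\cL_\vA\ge\cL_k+\delta$'', if $k\ge2$ is an integer with $\gamma<(k+1)/2$;
\item[(b)] ``$\cU_\vA\le1/3$ or $\cL_\vA\ge(m/n^3)^{1/4}n^{\delta}$'', if $2<\gamma<3$;
\item[(c)] ``$\vx\mapsto\sigma(\vA\vx)$ is injective'', if $\gamma<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:hard}.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm:beta} and \ref{thm:U}]
By Definition \ref{def:cert}, every consequence of a certifiable property is certifiable, and every property that implies a low-degree hard one is low-degree hard. For $k=\lfloor2\gamma\rfloor$ we always have $\gamma<(k+1)/2$, and $\gamma>k/2$ if $2\gamma\notin\mathbb Z$. Theorem \ref{thm:U} is therefore contained in parts (a) of Theorems \ref{thm:easy} and \ref{thm:hard}.

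If $\gamma\ge3$, then $k\ge6$, so $\cL_k>0$ by Theorem \ref{thm:values}. Hence $(\cU_k\pm\eta)/(\cL_k\mp\eta)\to\beta_k$ as $\eta\to0$. The same two statements, with a small $\eta$ in place of $\delta$, give Theorem \ref{thm:beta}(c).

Theorem \ref{thm:beta}(b) follows from Theorem \ref{thm:easy}(b), and from Theorem \ref{thm:hard}(b) with $\delta/2$ in place of $\delta$. Theorem \ref{thm:beta}(a) is Theorem \ref{thm:hard}(c).
\end{proof}

\section{Proof of Theorem \ref{thm:values}}\label{sec:values}

\subsection{Auxiliary Lemmas}
The first lemma compares the Lipschitz constants with second moments over half-spaces. Its last inequality is that of \cite{FH}.

\begin{lemma}\label{lem:local}
Let $\nu$ have finite second moments. With $\vx,\vz$ ranging over unit vectors,
\[
\cU(\nu)^2=\sup_{\vx,\vz}\E Z^2\one_{\{X>0\}},\qquad
\inf_{\vx,\vz}\E Z^2\one_{\{X\ge0\}}\ \ge\ \cL(\nu)^2\ \ge\ \frac14\inf_{\vx,\vz}\E Z^2\one_{\{X>0\}} .
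\]
\end{lemma}
\begin{proof}
By dominated convergence, $R_\nu(\vx+t\vz,\vx)\to\E Z^2\one_{\{X>0\}}+\E\sigma(Z)^2\one_{\{X=0\}}$ as $t\downarrow0$. This bounds $\cU(\nu)$ from below and $\cL(\nu)$ from above. The upper bound on $\cU(\nu)$ follows from Jensen's inequality and
\[
\sigma(s)-\sigma(t)=(s-t)\int_0^1\one_{\{t+\theta(s-t)>0\}}\,d\theta .
\]
Finally, $|\sigma(s)-\sigma(t)|\ge|s-t|/2$ whenever $s+t\ge0$. For $s=\ip\va\vx$ and $t=\ip\va\vy$, this condition holds for all $\va$ in a half-space, which gives the lower bound on $\cL(\nu)$.
\end{proof}

The second lemma shows that moments need only be matched approximately.

\begin{lemma}\label{lem:repair}
For $k\ge2$ and $\eta>0$ there is $\tau>0$ with the following property. If all moments of degree at most $k$ of a law $\nu$ on $\R^2$ are within $\tau$ of the Gaussian ones, then $\cU(\nu)\le\cU_k+\eta$ and $\cL(\nu)\ge\cL_k-\eta$.
\end{lemma}
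\begin{proof}
Let $\mu(\nu)$ be the vector of moments of degrees $1,\dots,k$, and let $\mu_*$ be its Gaussian value. The moment vectors of finitely supported laws form a convex set. The point $\mu_*$ lies in its interior. Otherwise separation would give a nonconstant polynomial $p$ with $p(\va)\ge\E p(\vg)$ for all $\va$, which is impossible.

Fix $\theta\in(0,1)$. For small $\tau$, there is therefore a law $\nu'$ with
\[
\mu(\nu')=\mu_*+\frac{1-\theta}\theta\,(\mu_*-\mu(\nu)),
\]
and its second moment matrix is at most $2I_2$. Then $(1-\theta)\nu+\theta\nu'\in\cM_k$ and $0\le R_{\nu'}\le2$. Hence $(1-\theta)\cU(\nu)^2\le\cU_k^2\le1$ and $\cL_k^2\le\cL(\nu)^2+2\theta$. It remains to choose $\theta$ small.
\end{proof}

Let $(X,Z)\sim\nu\in\cM_k$. Apply both lemmas to the laws of $(X\pm\tau,Z)$ and let $\tau\downarrow0$. This gives
\begin{equation}\label{eq:shift}
\cU_k^2\ge\E Z^2\one_{\{X\ge0\}},\qquad \cL_k^2\le\E Z^2\one_{\{X>0\}} .
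\end{equation}
We also have $\cL_k^2\le1/4$, because $R_\nu(\vx,-\vx)=1/4$. Finally, $\cU_k$ is nonincreasing and $\cL_k$ is nondecreasing in $k$.

\subsection{Proof of Theorem \ref{thm:values}}
The proof has five steps.

\medskip\noindent\textbf{Step 1: Five moments.}
For $T\ge2$, put $u=1-T^{-2}$ and $s=\sqrt{2/u}$. Let $\nu_T$ assign
\begin{equation}\label{eq:nuT}
\text{mass }\tfrac14T^{-4}\text{ to each of }(\pm T,\pm T),\qquad
\text{mass }\tfrac14u^2\text{ to each of }(\pm s,0),\ (0,\pm s),
\end{equation}
and the remaining mass $2T^{-2}-2T^{-4}$ to the origin. All moments with an odd exponent vanish, and
\[
\E X^2=\E Z^2=T^{-2}+u=1,\qquad \E X^4=\E Z^4=1+2=3,\qquad \E X^2Z^2=1 .
\]
So $\nu_T\in\cM_5$. Moreover $\E Z^2\one_{\{X>0\}}=\frac12T^{-2}$ and $\E Z^2\one_{\{X\ge0\}}=1-\frac12T^{-2}$. Letting $T\to\infty$ in \eqref{eq:shift} proves (a).

\medskip\noindent\textbf{Step 2: An extremal law in $\cM_{2N+1}$.}
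Let $N\ge3$ be odd. The Gauss--Hermite law $q_N$ is symmetric, is supported on the zeros of $h_N$, and has Gaussian moments up to degree $2N-1$. Its mass at a zero $t$ is $N!/h_N'(t)^2$ \cite[Sections 3.4 and 15.3]{Szego}. Since $|h_N'(0)|=3\cdot5\cdots N$, its mass at $0$ is $\lambda_N$.

Put $\omega=\lambda_{N+2}$. Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,N$, with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1},\sqrt{N/\omega}$. Define a symmetric law $q'$ by $\int p\,dq'=\ip{\ve_0}{p(J)\ve_0}$. The recurrence $h_{j+1}(t)=th_j(t)-jh_{j-1}(t)$ gives
\[
h_j(J)\ve_0=\sqrt{j!}\,\ve_j\quad(j<N),\qquad h_N(J)\ve_0=\sqrt{N!/\omega}\;\ve_N .
\]
Thus $q'$ has Gaussian moments up to degree $2N-1$, and $\int h_N^2\,dq'=N!/\omega$.

Draw $Z\sim q_{N+2}$. Then draw $X\sim q_N$ if $Z\ne0$, and $X\sim q'$ if $Z=0$. We check that $\E X^aZ^b$ has its Gaussian value whenever $a+b\le2N+1$. For $b\ge1$ it equals $\int t^a\,dq_N\cdot\E Z^b$. This vanishes for odd $b$, and it is Gaussian for even $b$ because then $a\le2N-1$. For $b=0$, the law $(1-\omega)q_N+\omega q'$ of $X$ is symmetric, has Gaussian moments up to degree $2N-1$, and satisfies $\E h_N(X)^2=N!$. Its moments are therefore Gaussian up to degree $2N+1$. Now \eqref{eq:shift} yields
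\[
\cU_{2N+1}^2\ge\frac{1+\lambda_N}2,\qquad \cL_{2N+1}^2\le\frac{1-\lambda_N}2 .
\]

\medskip\noindent\textbf{Step 3: A matching polynomial majorant.}
Let $P$ be the polynomial of degree at most $2N-2$ that agrees with $\one_{[0,\infty)}$ at the zeros of $h_N$ and has vanishing derivative at the nonzero ones. The Chebyshev--Markov--Stieltjes argument shows that $P\ge\one_{[0,\infty)}$ on $\R$ \cite[Section 3.411]{Szego}. With $\ell(t):=h_N(t)/(t\,h_N'(0))$, we have
\[
P(t)+P(-t)-1=\ell(t)^2 .
\]
Indeed, both sides have degree at most $2N-2$, vanish doubly at $N-1$ common points, and equal $1$ at $0$. Quadrature gives $\E\ell(g)^2=\lambda_N$. Directly from the definition, $\E g^2\ell(g)^2=N!/h_N'(0)^2=\lambda_N$ as well.

Let $\nu\in\cM_{2N}$, and let $\vx,\vz$ be unit vectors with $\rho=\ip\vx\vz$. The polynomial $Z^2P(X)$ has degree at most $2N$, so its mean is the Gaussian one. Therefore
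\[
\E Z^2\one_{\{X\ge0\}}\le\E\big[(\rho^2g^2+1-\rho^2)P(g)\big]
=\E\Big[(\rho^2g^2+1-\rho^2)\frac{1+\ell(g)^2}2\Big]=\frac{1+\lambda_N}2 .
\]
Replacing $\vx$ by $-\vx$ gives $\E Z^2\one_{\{X>0\}}\ge(1-\lambda_N)/2$. By Lemma \ref{lem:local}, we obtain $\cU_{2N}^2\le(1+\lambda_N)/2$ and $\cL_{2N}^2\ge(1-\lambda_N)/8$. The same two inequalities show that, with $\sgn0=0$,
\begin{equation}\label{eq:sign}
\big\|\E\sgn(\ip\va\vx)\,\va\va^T\big\|\le\lambda_N\qquad\text{for all }\vx\in\R^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: A second-order bound on the lower constant.}
Keep $\nu\in\cM_{2N}$. By homogeneity it suffices to consider pairs $\vw\pm\vz$ with $\|\vz\|_2=1$. Put $t=\min(1,\|\vw\|_2)$ and $S=(|W+Z|-|W-Z|)/2$. Then $\sigma(W+Z)-\sigma(W-Z)=Z+S$ and $S^2=\min(Z^2,W^2)$. Moreover,
\[
S=\frac12\int_{-1}^1Z\sgn(W+\theta Z)\,d\theta=\frac12\int_{-1}^1W\sgn(Z+\theta W)\,d\theta .
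\]
Applying \eqref{eq:sign} to each of the two integrals gives $|\E ZS|\le\lambda_Nt$.

If $\vw\neq0$, put $V=W/\|\vw\|_2$ and $\rho=\E ZV$. By the Cauchy--Schwarz inequality and the Gaussian moments of degree at most six,
\[
\E\min(Z^2,V^2)\ge\frac{(\E Z^2V^2)^2}{\E Z^2V^2(Z^2+V^2)}=\frac{(1+2\rho^2)^2}{6+24\rho^2}\ge\frac16 .
\]
Hence $\E S^2\ge t^2/6$ in all cases, and
\[
4R_\nu(\vw+\vz,\vw-\vz)=1+2\E ZS+\E S^2\ge1-2\lambda_Nt+t^2/6\ge1-6\lambda_N^2 .
\]
Together with Steps 2 and 3, this proves (b).

\medskip\noindent\textbf{Step 5: General $k$.}
For $k\ge6$, let $N$ be the largest odd integer with $2N\le k$. By monotonicity and (b),
\[
\frac{1+\lambda_{N+2}}2\le\cU_k^2\le\frac{1+\lambda_N}2,\qquad \frac{1-6\lambda_N^2}4\le\cL_k^2\le\frac14 .
\]
In particular $\beta_k>\sqrt2$. Since $\lambda_3=2/3$, we also have $\beta_k^2\le\beta_6^2\le20$. By Stirling's formula, both $\lambda_N$ and $\lambda_{N+2}$ equal $\sqrt{\pi/k}+O(k^{-3/2})$. This proves (c).\qed

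\section{Proof of Theorem \ref{thm:easy}}\label{sec:easy}

\subsection{Norm Bounds as Certificates}
A \emph{diagram} $\Gamma$ is a fixed bipartite graph with $d\ge1$ edges and no isolated vertices, together with two subsets $R,C$ of its vertex set $V$. These subsets may overlap or be empty. The vertices on one side are called \emph{neurons} and have weight $m$. Those on the other side are called \emph{coordinates} and have weight $n$. For $S\subseteq V$, let $w(S)$ be the product of the weights in $S$.

A labeling $\varphi$ assigns \emph{distinct} elements of $\{1,\dots,m\}$ to the neurons and arbitrary elements of $\{1,\dots,n\}$ to the coordinates. Each edge $e$ then selects an entry $A_{\varphi(e)}$ of $\vA$. Define a matrix, with rows and columns indexed by the labels of $R$ and $C$, by
\[
M_\Gamma(\vA):=\sum_\varphi{:}\prod_eA_{\varphi(e)}{:}\ \ \ve_{\varphi|_R}\,\ve_{\varphi|_C}^T .
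\]
Since the neurons have distinct labels, a neuron of degree $j$ with label $i$ contributes an entry of $H_j(\va_i)$. A \emph{separator} is a set of vertices that meets every path from $R$ to $C$, including paths of length zero. Put
\[
\Theta_\Gamma:=\max_{S\text{ separator}}\sqrt{w(V)/w(S)} .
\]

\begin{lemma}\label{lem:graph}
For any fixed finite family of diagrams, the property that $\|M_\Gamma(\vA)\|\le(\log n)^{d(\Gamma)}\Theta_\Gamma$ for all $\Gamma$ in the family is certifiable.
\end{lemma}
\begin{proof}
Let $q=\lceil\log n\rceil$ and $p=4q$. We first show that
\begin{equation}\label{eq:chaos}
\big(\E\|M_\Gamma(\vG)\|^p\big)^{1/p}=O\big(p^{d/2}\Theta_\Gamma\big).
\end{equation}
Write $\vG=d^{-1/2}\sum_e\vG^{(e)}$, with one independent standard Gaussian matrix for each edge. Conditional expectation acts factorwise on Wick products \cite[Theorem 4.9]{Janson}, so
\[
M_\Gamma(\vG)=d^{d/2}\,\E[M'\mid\vG],\qquad M':=\sum_\varphi\prod_eG^{(e)}_{\varphi(e)}\ \ve_{\varphi|_R}\ve_{\varphi|_C}^T .
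\]
By Jensen's inequality it suffices to bound $M'$.

The noncommutative Khintchine inequality states that, for independent standard Gaussians $g_j$ and fixed matrices $B_j$, the Schatten $p$-norm satisfies
\[
\Big(\E\Big\|\sum_jg_jB_j\Big\|_{S_p}^p\Big)^{1/p}\le O(\sqrt p)\,\max\Big\{\Big\|\sum_j\ve_j\otimes B_j\Big\|_{S_p},\Big\|\sum_j\ve_j^T\otimes B_j\Big\|_{S_p}\Big\}.
\]
Apply it once for each edge, as in \cite{HP,BLNV}. This bounds $(\E\|M'\|_{S_p}^p)^{1/p}$ by $O(p^{d/2})$ times the largest Schatten $p$-norm among the matrices
\[
F=\sum_\varphi\ve_{\varphi|_{V_1}}\ve_{\varphi|_{V_2}}^T .
\]
Here the edges are split into two classes. The set $V_1$ consists of $R$ and the endpoints of the first class, and $V_2$ consists of $C$ and the endpoints of the second.

We have $V_1\cup V_2=V$, and no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$. So $S=V_1\cap V_2$ is a separator. The nonnegative matrix $F$ is entrywise dominated by a block diagonal matrix with all-ones blocks of size $w(V_1\setminus S)\times w(V_2\setminus S)$. Hence $\|F\|\le\Theta_\Gamma$. The rank of $F$ is at most $w(V)=n^{O(1)}$, so $\|F\|_{S_p}=O(\Theta_\Gamma)$. This proves \eqref{eq:chaos}.

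Now take
\[
f(\vA):=\sum_\Gamma\frac{\tr\big[(M_\Gamma(\vA)M_\Gamma(\vA)^T)^q\big]}{\big((\log n)^{d(\Gamma)}\Theta_\Gamma\big)^{2q}} .
\]
This polynomial is sound, has degree $O(\log n)$, and can be evaluated with $n^{O(1)}$ operations. By \eqref{eq:chaos}, we have $(\E f(\vG)^2)^{1/2}\le n^{O(1)}\big(O((\log n)^{-1/2})\big)^{2q}\to0$.
\end{proof}

The rest of this section is deterministic. We assume $\|M_\Gamma(\vA)\|\lessapprox\Theta_\Gamma$ for the finitely many diagrams described below. By Lemma \ref{lem:graph}, all conclusions are then certifiable.

Let $B_i$ be the tensor $H_3(\va_i)$ written as an $n\times n^2$ matrix. We begin with the bounds
\begin{equation}\label{eq:rows}
\|\va_i\|_2^2\lessapprox n,\quad \|B_i\|_F^2\lessapprox n^3,\quad
\|B_i^TB_j\|_F^2\lessapprox n^5,\quad \|B_iB_j^T\|_F^2\lessapprox n^4\qquad(i\ne j).
\end{equation}
For each of the four arrays, take one neuron for each row of $\vA$ involved, and one coordinate for each free or contracted index. There are $1,3,5,4$ coordinates, respectively. Let $R$ consist of the neurons, and let $C$ consist of the neurons and the free coordinates. The rows of $M_\Gamma$ have disjoint supports, so $\|M_\Gamma\|$ is the largest Euclidean norm of the array. Every separator contains all the neurons, and \eqref{eq:rows} follows.

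\subsection{Certificates for Moments and Tails}

\begin{lemma}\label{lem:moments}
Fix $j\ge1$ and suppose that $m\ge n^{j/2}$. The following property is certifiable:
\[
\sup_{\|\vx\|_2=1}\big|\hE h_j(X)\big|\lessapprox\sqrt{(n+n^{j/2})/m}.
\]
\end{lemma}
\begin{proof}
Write $v_i=\ip{\va_i}\vx$. Consider the star with one neuron and $2r$ coordinates, of which $r$ form $R$ and the others form $C$. A separator contains the neuron, or $R$, or $C$. Testing $M_\Gamma$ on $\vx^{\otimes r}$ gives, with no restriction on $m$,
\[
\Big|\sum_ih_{2r}(v_i)\Big|\lessapprox n^r+\sqrt{mn^r}.
\]
This settles even $j$. Since $t^{2r}$ is a linear combination of $h_0,h_2,\dots,h_{2r}$, it also gives
\begin{equation}\label{eq:even}
\sum_iv_i^{2r}\lessapprox m+n^r\qquad\text{for each fixed }r .
\end{equation}

Now let $j=2r+1$. Contracting $H_j(\va_i)$ with $\vx^{\otimes2r}$ gives the vector
\[
\vb_i=h_{2r}(v_i)\,\va_i-2r\,h_{2r-1}(v_i)\,\vx ,
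\]
where the second term is absent if $r=0$. Since $\ip{\vb_i}\vx=h_j(v_i)$,
\[
\Big(\sum_ih_j(v_i)\Big)^2\le\sum_i\|\vb_i\|_2^2+\sum_{i\ne i'}\ip{\vb_i}{\vb_{i'}} .
\]
By \eqref{eq:rows} and \eqref{eq:even}, the first sum is $\lessapprox n\sum_i(1+v_i^{4r})\lessapprox nm+n^j$.

The second sum equals $\ip{\vx^{\otimes2r}}{M_\Gamma\vx^{\otimes2r}}$. Here $\Gamma$ consists of two copies of the star above and one further coordinate adjacent to both neurons. We have $w(V)=m^2n^{4r+1}$, and a separator has weight at least $\min(m,n^r)=n^r$ in each star. So $\Theta_\Gamma\le mn^{j/2}$. As $n^j\le mn^{j/2}$, the claim follows.
\end{proof}

The next lemma removes repeated indices from a fourth trace. The argument by M\"obius inversion comes from \cite{Pisier}.

\begin{lemma}\label{lem:mobius}
Let $Y_1,\dots,Y_s$ be real symmetric matrices, $Y=\sum_iY_i$ and $K=\sum_iY_i^2$. For an absolute constant $C$,
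\[
\tr Y^4\le2\Big|\sum_{i,j,k,l\ \mathrm{distinct}}\tr(Y_iY_jY_kY_l)\Big|+C\|K\|_F^2 .
\]
\end{lemma}
\begin{proof}
By M\"obius inversion over the partitions of four positions, the difference between $\tr Y^4$ and the sum over distinct indices is a fixed linear combination of
\begin{gather*}
\tr(KY^2),\qquad \sum_i\tr(Y_iYY_iY),\qquad \tr K^2,\\
\sum_{i,j}\tr(Y_iY_jY_iY_j),\qquad \sum_i\tr(Y_i^3Y),\qquad \sum_i\tr Y_i^4 .
\end{gather*}
For symmetric $P,Q$ we have $|\tr(PQPQ)|\le\tr(P^2Q^2)$ and $2|\tr(P^3Q)|\le\tr P^4+\tr(P^2Q^2)$. Also $\sum_i\tr Y_i^4\le\tr K^2$. Each of the six terms is therefore bounded in absolute value by
\[
\tr(KY^2)+\tr K^2\le\|K\|_F(\tr Y^4)^{1/2}+\|K\|_F^2 .
\]
The arithmetic--geometric mean inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that $n^2\le m\le n^3$. The following property is certifiable: for all unit $\vx$ and all $T\ge3$,
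\[
\hE X^4\one_{\{|X|>T\}}\lessapprox\frac1{T^2}\sqrt{\frac{n^3}m}+\frac{n^2}m .
\]
\end{lemma}
\begin{proof}
Write $v_i=\ip{\va_i}\vx$. For $t\ge3$, let $I=\{i:|v_i|>t\}$ and $s=\#I$. Put $y_i=\sgn v_i$ for $i\in I$ and $y_i=0$ otherwise. Since $h_3(v)=v^3-3v$,
\begin{equation}\label{eq:level}
\tfrac12st^3\le\sum_iy_ih_3(v_i)=\vx^T\Big(\sum_iy_iB_i\Big)(\vx\otimes\vx)\le\Big\|\sum_iy_iB_i\Big\| .
\end{equation}
We apply Lemma \ref{lem:mobius} to
$Y_i=y_i\left(\begin{smallmatrix}0&B_i\\B_i^T&0\end{smallmatrix}\right)$, $i\in I$. By \eqref{eq:rows},
\[
\|K\|_F^2=\sum_{i,j\in I}\big(\|B_i^TB_j\|_F^2+\|B_iB_j^T\|_F^2\big)\lessapprox sn^6+s^2n^5 .
\]
The sum over distinct indices equals
\[
2\sum_{i,j,k,l\ \mathrm{distinct}}y_iy_jy_ky_l\tr(B_iB_j^TB_kB_l^T)=2\ip{\vy\otimes\vy}{M_\Gamma(\vy\otimes\vy)} .
\]
The diagram $\Gamma$ has four neurons $i,j,k,l$, with $R=\{i,k\}$ and $C=\{j,l\}$. The pairs $ij$ and $kl$ each share two coordinates, and the pairs $jk$ and $li$ each share one. Thus $w(V)=m^4n^6$.

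Each of the six coordinates is the midpoint of a path from $R$ to $C$. A separator with no neuron therefore has weight $n^6$. A separator with exactly one neuron contains the three coordinates not adjacent to it, and has weight at least $mn^3$. Any other separator has weight at least $m^2$. Since $m\le n^3$, all these weights are at least $m^2$, and $\Theta_\Gamma\le mn^3$.

We have $\|\vy\otimes\vy\|_2=s$ and $n^5\le mn^3$. Hence \eqref{eq:level} and Lemma \ref{lem:mobius} give $s^4t^{12}\lessapprox s^2mn^3+sn^6$. Comparing the left side with the larger term on the right, we obtain
\[
st^4\lessapprox\frac{\sqrt{mn^3}}{t^2}+n^2 .
\]
Sum this bound over $t=T,2T,4T,\dots$ and divide by $m$. By \eqref{eq:rows}, only $O(\log n)$ of these level sets are nonempty.
\end{proof}

\subsection{Proof of Theorem \ref{thm:easy}}
A monomial of degree $j$ in two variables is a fixed linear combination of $j$-th powers of linear forms. Hence, if $\gamma>k/2$ and $k\geq2$, Lemma \ref{lem:moments} has the following consequence. For the projection of the rows of $\vA$ onto any two-dimensional subspace,
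\begin{equation}\label{eq:planes}
\text{each moment of degree at most $k$ is Gaussian up to an error }\lessapprox\sqrt{n^{k/2}/m}.
\end{equation}
This error tends to zero uniformly over the subspaces. Every pair $\vx,\vy$ lies in such a subspace, so Lemma \ref{lem:repair} proves (a).

For (b), let $2<\gamma<3$. By \eqref{eq:planes} with $k=4$ and $k=3$, uniformly over unit $\vx,\vz$ and for large $n$,
\[
\hE Z^2\le2,\qquad \hE Z^4\le4,\qquad 1-o(1)\le\hE Z^2X^2\le4,\qquad |\hE Z^2X|\lessapprox\sqrt{n^{3/2}/m}.
\]
The first bound gives $\cU_\vA\le2$. Set $T=(n^3/m)^{1/4}(\log n)^{C_1}$, where $C_1$ is so large that Lemma \ref{lem:tail} gives $\hE X^4\one_{\{|X|>T\}}=o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trunc}
\hE Z^2X^2\one_{\{|X|>T\}}=o(1).
\end{equation}
It follows that $\hE Z^2|X|\ge(1-o(1))/T$. On the other hand, $T|\hE Z^2X|\lessapprox(n^2/m)^{3/4}$, which tends to zero at a polynomial rate. Since $\sigma(X)=(|X|+X)/2$, we get $\hE Z^2\sigma(X)\ge1/(3T)$ for large $n$. A second use of Cauchy--Schwarz yields
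\[
\hE Z^2\one_{\{X>0\}}\ge\frac{(\hE Z^2\sigma(X))^2}{\hE Z^2X^2}\ge\frac1{36T^2}.
\]
Lemma \ref{lem:local} now gives $\cL_\vA\ge1/(12T)$, which proves (b).\qed

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

\subsection{Hiding a Badly Conditioned Layer}
Let $r\in\{2,4\}$, and let $\xi$ be a bounded random vector in $\R^r$ whose law may depend on $n$. Let $Q\in\R^{n\times r}$ be uniformly distributed among the matrices with orthonormal columns. The \emph{planted law} $\mathbb P_\xi$ is the law of the matrix with rows
\[
\va_i=Q\xi_i+(I_n-QQ^T)\vg_i,\qquad i=1,\dots,m .
\]
Here the $\xi_i$ are copies of $\xi$, the $\vg_i$ are standard Gaussian vectors, and all of these and $Q$ are independent. Put $c_j=\E H_j(\xi)$ and
\[
\Delta(D):=m\sum_{1\le j\le D}\frac{\|c_j\|_F^2}{j!}\Big(\frac{r^4D}n\Big)^{j/2}.
\]
For a polynomial $f$, write $\|f\|_p=(\E|f(\vG)|^p)^{1/p}$.

\begin{lemma}\label{lem:lowdeg}
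Every polynomial $f$ of degree at most $D$ satisfies $|\E_{\mathbb P_\xi}f|\le e^{\Delta(D)/2}\|f\|_2$.
\end{lemma}
\begin{proof}
Expand $f=\sum_J\ip{F_J}{\bigotimes_iH_{j_i}(\va_i)}$ over $J=(j_1,\dots,j_m)$ with $|J|=\sum_ij_i\le D$, where $F_J$ is symmetric within each block. Then $\|f\|_2^2=\sum_JJ!\,\|F_J\|_F^2$, with $J!=\prod_ij_i!$.

Hermite tensors of positive order have Gaussian mean zero, so $\E[H_j(\va_i)\mid Q]=Q^{\otimes j}c_j$. Put $c_J=\bigotimes_ic_{j_i}$. The Cauchy--Schwarz inequality gives
\[
|\E_{\mathbb P_\xi}f|^2\le\|f\|_2^2\sum_{|J|\le D}\frac{\|\E Q^{\otimes|J|}c_J\|_F^2}{J!}.
\]
Let $Q'$ be an independent copy of $Q$, and let $t=|J|\ge1$. Each entry of $Q^TQ'$ is distributed as one coordinate of a uniform unit vector in $\R^n$, so its $L^t$ norm is at most $\sqrt{t/n}$. Therefore
\[
\|\E Q^{\otimes t}c_J\|_F^2=\E\ip{c_J}{(Q^TQ')^{\otimes t}c_J}\le\|c_J\|_F^2\,\E\|Q^TQ'\|^t\le\|c_J\|_F^2\Big(\frac{r^4D}n\Big)^{t/2}.
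\]
Enlarging the range of summation to all $J$ with $\max_ij_i\le D$ bounds the sum by $(1+\Delta(D)/m)^m\le e^{\Delta(D)}$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Suppose that, for some $c>0$, we have $\Delta(n^c)\to0$ and $\mathbb P_\xi(\cP)\le\exp(-n^c)$ for large $n$. Then $\cP$ is low-degree hard.
\end{lemma}
\begin{proof}
Let $f$ be sound, of degree $D\le n^{c/2}$. Gaussian hypercontractivity states that $\|f\|_4\le3^{D/2}\|f\|_2$ \cite[Chapter 5]{Janson}. Lemma \ref{lem:lowdeg}, applied to $f^2$, thus gives $\E_{\mathbb P_\xi}f^2\le2\cdot3^D\|f\|_2^2$ for large $n$. By soundness and Lemma \ref{lem:lowdeg} applied to $f$,
\[
1-\mathbb P_\xi(\cP)\le\E_{\mathbb P_\xi}f-\E_{\mathbb P_\xi}(f\one_\cP)
\le\Big(e^{\Delta(n^c)/2}+\sqrt{2\cdot3^De^{-n^c}}\Big)\|f\|_2=(1+o(1))\|f\|_2 .\qedhere
\]
\end{proof}

To estimate $\Delta$, we use $\|H_j(\xi)\|_F\le\E_\vg(\|\xi\|_2+\|\vg\|_2)^j$ and $j^j\le e^jj!$. For an absolute constant $C$, these give
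\begin{equation}\label{eq:cj}
\frac{\|c_j\|_F^2}{j!}\le C^j\big(\E\max(1,\|\xi\|_2)^j\big)^2 .
\end{equation}
Suppose that $\xi_0$ has Gaussian moments up to degree $k$, and let $1\le j\le k$. If $\xi=\xi_0$, then $c_j=0$. If $\xi=\xi_0-\ve_1/m$, then $c_j=(-\ve_1/m)^{\otimes j}$, as for a shifted Gaussian vector. In both cases the terms with $j\le k$ contribute $O(1/m)$ to $\Delta(D)$ when $D=o(n)$. If in addition $\xi_0$ is bounded independently of $n$, then \eqref{eq:cj} and a geometric series give
\begin{equation}\label{eq:Delta}
\Delta(D)=O\big(1/m+m(D/n)^{(k+1)/2}\big)\qquad\text{for }D=o(n).
\end{equation}

\subsection{Proof of Theorem \ref{thm:hard}}
In each case we choose $\xi$ and verify the hypotheses of Lemma \ref{lem:criterion}.

\medskip\noindent\textbf{Case (a).}
Choose $\nu,\nu'\in\cM_k$ and pairs of points in $\R^2$ with
\[
\sqrt{R_\nu(\vx,\vy)}>\cU_k-\delta,\qquad \sqrt{R_{\nu'}(\vx',\vy')}<\cL_k+\delta .
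\]
The means of finitely many integrable functions can always be reproduced by a finitely supported law \cite{BT}. We may therefore assume that $\nu$ and $\nu'$ have finite support. Let $\xi\sim\nu\otimes\nu'$ on $\R^4$. It has Gaussian moments up to degree $k$, so \eqref{eq:Delta} gives $\Delta(n^c)\to0$ for $0<c<1-2\gamma/(k+1)$.

Test the planted layer on the pair $Q(\vx,0),Q(\vy,0)$ and on the pair $Q(0,\vx'),Q(0,\vy')$. The two squared difference quotients are averages of $m$ independent bounded variables, with means $R_\nu(\vx,\vy)$ and $R_{\nu'}(\vx',\vy')$. By Hoeffding's inequality, $\cU_\vA>\cU_k-\delta$ and $\cL_\vA<\cL_k+\delta$ with probability $1-e^{-\Omega(m)}$. Since $m\ge n$ and $c<1$, Lemma \ref{lem:criterion} applies.

\medskip\noindent\textbf{Case (b).}
Decreasing $\delta$ weakens the property, so we may assume $\delta<(3-\gamma)/4$. Put $T=(n^3/m)^{1/4}n^{-\delta/2}$, which tends to infinity. Let $\xi=\xi_0-\ve_1/m$, where $\xi_0$ has the law $\nu_T\in\cM_5$ of \eqref{eq:nuT}. For $j\ge6$, we have $\E\max(1,\|\xi\|_2)^j\le3^j+T^{-4}(2T)^j\le4^jT^{j-4}$.

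Take $D=n^{\delta/2}$. Then $T^4D/n=(n^2/m)n^{-3\delta/2}\to0$, and \eqref{eq:cj} gives
\[
\Delta(D)\le O\Big(\frac1m\Big)+\frac m{T^8}\sum_{j\ge6}\Big(\frac{C'T^4D}n\Big)^{j/2}
=O\Big(\frac1m+\frac{mT^4D^3}{n^3}\Big)=O(n^{-\delta/2}).
\]

Let $\vx=Q\ve_1$ and $\vz=Q\ve_2$. A row with $X\ge0$ and $Z\ne0$ must come from one of the atoms $(\pm T,\pm T)$. The number of rows coming from these atoms is binomial, with mean $mT^{-4}\ge n$ for large $n$. By Chernoff's inequality, it is at most $2mT^{-4}$ with probability at least $1-e^{-n/3}$. On this event, Lemma \ref{lem:local} gives
\[
\cL_\vA\le\sqrt2/T<(m/n^3)^{1/4}n^\delta .
\]
The atom $(0,s)$ in \eqref{eq:nuT} has mass at least $9/64$, and $s^2\ge2$. With probability $1-e^{-\Omega(m)}$, it accounts for at least $m/8$ rows, and then $\cU_\vA^2\ge\hE\sigma(Z)^2\ge1/4$. Lemma \ref{lem:criterion} applies with $c=\delta/2$.

\medskip\noindent\textbf{Case (c).}
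Let $\xi_0$ be uniform on the four points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. It has Gaussian moments up to degree $3$. Put $\xi=\xi_0-\ve_1/m$. By \eqref{eq:Delta}, we have $\Delta(n^c)\to0$ for $0<c<1-\gamma/2$.

With $\vx=Q\ve_1$ and $\vz=Q\ve_2$, every row satisfies either $\ip{\va_i}\vz=0$ or $\ip{\va_i}\vx=-1/m$. Hence $\sigma(\vA(\vx+t\vz))=\sigma(\vA\vx)$ for all small $t$. The planted layer is never injective, and Lemma \ref{lem:criterion} completes the proof.\qed

\begin{remark}
The same arguments apply to real phase retrieval. Consider the map $\vx\mapsto|\vA\vx|/\sqrt m$ and the distance $\min_\pm\|\vx\pm\vy\|_2$. The square of its lower Lipschitz constant is the infimum of $\hE\min(X^2,Z^2)$ over unit $\vx,\vz$. Without the shift by $\ve_1/m$, the planted laws of Cases (c) and (b) make this quantity $0$ and at most $2T^{-2}$, respectively. Conversely, with $T$ as in \eqref{eq:trunc}, we can certify
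\[
\hE\min(X^2,Z^2)\ge T^{-2}\,\hE X^2Z^2\one_{\{|X|,|Z|\le T\}}\ge(1-o(1))T^{-2}.
\]
So positivity of the constant is low-degree hard for $\gamma<2$, and its threshold is $(m/n^3)^{1/4}n^{o(1)}$ for $2<\gamma<3$.
\end{remark}

\begin{remark}
Theorem \ref{thm:hard} does not exclude efficient algorithms outside Definition \ref{def:cert}. Any such algorithm that certified one of its properties would distinguish the corresponding planted law from the Gaussian law. Lattice reduction is known to outperform low-degree polynomials on some noiseless discrete planted problems \cite{ZSWB}. Discreteness is only a convenience here: the proofs are unaffected if independent noise bounded by $m^{-2}$ is added to each nonzero coordinate of $\xi$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMP} K.~Ahn, D.~Medarametla and A.~Potechin, Graph matrices: norm bounds and applications, arXiv:1604.03423.

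\bibitem{BLNV} A.~S.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac and R.~van Handel, Matrix chaos inequalities and chaos of combinatorial type, \emph{STOC}, 2025.

\bibitem{BT} C.~Bayer and J.~Teichmann, The proof of Tchakaloff's theorem, \emph{Proc. Amer. Math. Soc.} 134 (2006).

\bibitem{DHPT} I.~Diakonikolas, S.~B.~Hopkins, A.~Pensia and S.~Tiegel, SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more, \emph{STOC}, 2025.

\bibitem{DKS} I.~Diakonikolas, D.~M.~Kane and A.~Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, \emph{FOCS}, 2017.

\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~S.~Wein and A.~S.~Bandeira, The average-case time complexity of certifying the restricted isometry property, \emph{IEEE Trans. Inform. Theory} 67 (2021).

\bibitem{FRHMP} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari and G.~J.~Pappas, Efficient and accurate estimation of Lipschitz constants for deep neural networks, \emph{NeurIPS}, 2019.

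\bibitem{FH} D.~Freeman and D.~Haider, Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval, preprint, 2025.

\bibitem{FGS} V.~Froese, M.~Grillo and M.~Skutella, Complexity of injectivity and verification of ReLU neural networks, arXiv:2405.19805.

\bibitem{GM} R.~Ge and T.~Ma, Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms, \emph{APPROX/RANDOM}, 2015.

\bibitem{GKK} A.~Gollakota, A.~R.~Klivans and P.~K.~Kothari, A moment-matching approach to testable learning and a new characterization of Rademacher complexity, \emph{STOC}, 2023.

\bibitem{HP} U.~Haagerup and G.~Pisier, Bounded linear operators between $C^*$-algebras, \emph{Duke Math. J.} 71 (1993).

\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{KSS} P.~K.~Kothari, J.~Steinhardt and D.~Steurer, Robust moment estimation and improved clustering via sum of squares, \emph{STOC}, 2018.

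\bibitem{KVWX} P.~K.~Kothari, S.~S.~Vempala, A.~S.~Wein and J.~Xu, Is planted coloring easier than planted clique?, \emph{COLT}, 2023.

\bibitem{MBBDN} A.~Maillard, A.~S.~Bandeira, D.~Belius, I.~Dokmani\'c and S.~Nakajima, Injectivity of ReLU networks: perspectives from statistical physics, arXiv:2302.14112.

\bibitem{MW} C.~Mao and A.~S.~Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.

\bibitem{Pisier} G.~Pisier, An inequality for $p$-orthogonal sums in non-commutative $L_p$, \emph{Illinois J. Math.} 44 (2000).

\bibitem{PKLDH} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c and M.~de Hoop, Globally injective ReLU networks, \emph{J. Mach. Learn. Res.} 23(105) (2022), 1--55.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{VS} A.~Virmaux and K.~Scaman, Lipschitz regularity of deep neural networks: analysis and efficient estimation, \emph{NeurIPS}, 2018.

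\bibitem{XZ} Y.~Xia and H.~Zhou, The optimal condition number for ReLU function, arXiv:2504.12194.

\bibitem{Xie} X.~Xie, The injectivity threshold of a Gaussian ReLU layer, arXiv:2610.07492.

\bibitem{ZSWB} I.~Zadik, M.~J.~Song, A.~S.~Wein and J.~Bruna, Lattice-based methods surpass sum-of-squares in clustering, \emph{COLT}, 2022.

\end{thebibliography}
\end{document}
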